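\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Bnd}{\mathrm{Bnd}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Error bounds for distributed Gaussian regression\\ via second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pillonetto, Schenato and Varagnolo stated non-asymptotic error bounds for two
estimators that let a network of agents reconstruct a Gaussian process from $E$
kernel eigenfunctions. We give an elementary proof of their theorem, with its
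hypotheses and constants unchanged. For the estimator that exchanges $O(E)$
numbers, a scalar bias--variance computation replaces matrix concentration and
matrix perturbation, and shows that the bound holds unconditionally. For the
estimator that exchanges $O(E^2)$ numbers, the original proof uses an inequality
that fails on a four-point domain. We recover the stated bound from second
moments and the inequalities of Jensen, Cauchy--Schwarz and Golden--Thompson.
\end{abstract}

\section{Introduction}

A sensor network that monitors a spatial field has to turn many scattered, noisy
readings into one map shared by all its nodes. Exact Gaussian regression suits
this task poorly, since every node would need every reading. If the field is
expanded on a few eigenfunctions of its covariance, the nodes only have to agree
on some averages. A designer then wants to know, before any data are collected,
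how much accuracy the truncation costs.

\subsection{State-of-the-art}

Pillonetto, Schenato and Varagnolo \cite[Theorem~4]{PSV} address this question
for two estimators, $\widehat f_A$ and $\widehat f_B$. They control the extreme
eigenvalues of the empirical Gram matrix by matrix Chernoff bounds \cite{Tropp},
bound the error of $\widehat f_A$, and then analyze $\widehat f_B$ as a
perturbation of $\widehat f_A$. Their treatment of the discarded eigenfunctions
parallels that of Cohen, Davenport and Leviatan \cite{CDL} for unregularized
least squares. Mourtada and Rosasco \cite{MR} analyze ridge regression without
matrix concentration, but for a well-specified model, which a truncated
expansion is not. We know of no other proof of the theorem of \cite{PSV}.

\subsection{Contribution}

We treat the two estimators separately. Each coefficient of $\widehat f_B$ is a
multiple of a sample mean, so its risk follows from the classical computation
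for orthogonal series estimators \cite{Tsybakov}. Two short cases show that this
risk is below the bound of \cite{PSV}. Both Chernoff bounds, the conditioning
and the comparison with $\widehat f_A$ disappear from this half of the theorem,
and its conclusion becomes stronger.

For $\widehat f_A$, the argument of \cite{PSV} in effect squares an inequality
between matrices that do not commute. Example~\ref{ex} shows that the resulting
estimate is false, even on average. Our replacement is longer than that single
step, but it is elementary, and to our knowledge it gives the first complete
proof of this half.

For $\widehat f_A$ we keep from \cite{PSV} the event, the error decomposition and
the way of removing the conditioning. The probability of the event is bounded by
the method of Ahlswede and Winter \cite{AW}. We also use a variational bound on
the diagonal of an inverse in the manner of Robinson and Wathen \cite{RW}, the
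separation of a tail kernel matrix from its diagonal (see, e.g., \cite{MMM}), and
the orthogonality behind Hoeffding's variance formula for $U$-statistics
\cite{Hoeffding}.

\subsection{Paper outline}

Section~\ref{s:model} fixes the model and Section~\ref{s:est} the estimators.
Section~\ref{s:stat} states the theorem and gives the counterexample.
Section~\ref{s:concl} concludes. The proof is in the Appendix.

\section{Bayesian estimation}\label{s:model}

The data are
\[
 y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M.
\]
Here $f$ is a centered Gaussian process with continuous covariance $K$ on a
compact set $\mathcal X$, each $x_m$ has law $\mu$, and each $\nu_m$ has law
$\mathcal N(0,\sigma_\nu^2)$. All these objects are independent. We write
$\bm x,\bm y,\bm\nu$ for the stacked variables, $\|\cdot\|$ for the norm of
$L^2(\mu)$, $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite
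order.

\section{Finite-dimensional approximations}\label{s:est}

\subsection{Karhunen--Lo\`eve expansion}

Write $K(x,x')=\sum_{e\ge1}\lambda_e\phi_e(x)\phi_e(x')$, with the $\phi_e$
orthonormal in $L^2(\mu)$ and $\lambda_1\ge\lambda_2\ge\cdots$ positive and
summable. The expansion may be finite. For a fixed $E$,
\[
 f=\sum_{e\le E}a_e\phi_e+f_b,\qquad f_b=\sum_{e>E}a_e\phi_e,
\]
with independent $a_e\sim\mathcal N(0,\lambda_e)$.

\begin{assumption}\label{ass}
There is $k<\infty$ such that $\phi_e(x)^2\le k$ for all $e$ and $x$.
\end{assumption}

\subsection{The $E$-dimensional estimators $\widehat f_A$ and $\widehat f_B$}

Let $G$ be the $M\times E$ matrix with rows
$G_m=[\phi_1(x_m),\dots,\phi_E(x_m)]$, and set
\[
 s=\frac{\sigma_\nu^2}{M},\quad d_e=\frac{s}{\lambda_e},\quad
 D=\diag(d_1,\dots,d_E),\quad V=\frac{G^TG}{M},\quad Q=(V+D)^{-1}.
\]
The estimators are
\[
 \widehat f_A=[\phi_1\cdots\phi_E]\,Q\,\frac{G^T\bm y}{M},\qquad
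 \widehat f_B=[\phi_1\cdots\phi_E]\,(I+D)^{-1}\frac{G^T\bm y}{M}.
\]

\section{Statistical analysis of $\widehat f_A$ and $\widehat f_B$}\label{s:stat}

\subsection{Performance indexes}

For $\star\in\{A,B\}$ let $\Err_\star=\Ex[\|f-\widehat f_\star\|^2\mid\bm x]$.

\begin{definition}[\cite{PSV}]
The statement ``$\overline{\Err}_\star\le q$ with probability $1-\alpha$'' means
that $\Ex[\Err_\star\mid\Ev]\le q$ for some $\bm x$-measurable event $\Ev$ with
$\mathbb P[\Ev]\ge1-\alpha$.
\end{definition}

\subsection{Non asymptotic error bounds}

Given $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$, put
\begin{gather*}
 \beta=1-\alpha,\qquad \delta=1-\varepsilon,\qquad \eta=\frac{kE}{M},\qquad
 r_e=\frac1{\varepsilon+d_e},\qquad h_e=\frac1{1+d_e},\\
 S=\sum_{e\le E}\lambda_e,\qquad \tau=\sum_{e>E}\lambda_e,\qquad
 t=\frac{k\tau}{M}.
\end{gather*}
Sums with no indicated range run over $e=1,\dots,E$. Substituting
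$r_e=M\lambda_e/(\varepsilon M\lambda_e+\sigma_\nu^2)$ and
$h_e=M\lambda_e/(M\lambda_e+\sigma_\nu^2)$ shows that the bounds below are
exactly those of \cite[Theorem~4]{PSV}.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold. If
\begin{equation}\label{condA}
 1-\varepsilon+\varepsilon\log\varepsilon\ge\eta\log(E/\alpha),
\end{equation}
then $\overline{\Err}_A\le\Bnd_A$ with probability $1-\alpha$, where
\[
 \Bnd_A=\tau+\frac t\beta\sum r_e^2+\frac s\beta\sum r_e .
\]
If
\begin{equation}\label{condB}
 1-\varepsilon+\varepsilon\log\varepsilon\ge\eta\log(2E/\alpha),
\end{equation}
then $\overline{\Err}_B\le\Bnd_B$ with probability $1-\alpha$, where
\[
 \Bnd_B=\tau+\frac t\beta\sum h_e^2+\frac s\beta\sum r_e+\kappa\,(Es+S),
 \qquad \kappa=\frac{r_1^4(1-\varepsilon)^2(2-\varepsilon)^2}{\beta}.
\]
In the second statement one may take the whole sample space as the event, so
that $\Ex[\Err_B]\le\Bnd_B$.
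\end{theorem}

\subsection{The step that has to be replaced}

Define
\begin{equation}\label{objects}
 \Ev=\{V\succeq\varepsilon I\},\qquad R=\diag(r_1,\dots,r_E),\qquad
 w=\frac1M\sum_{m=1}^MG_m^Tf_b(x_m).
\end{equation}
On $\Ev$ one has $Q\preceq R$. The appendix of \cite{PSV}, in the first display
bounding the term written there as $H_AZ\bm b$, deduces that
\begin{equation}\label{false}
 \Ex\big[|Qw|^2\mid\Ev\big]\le\Ex\big[|Rw|^2\mid\Ev\big].
\end{equation}
This is valid when $D$ is a multiple of the identity, but not in general.

\begin{example}\label{ex}
Let $\mu$ be uniform on four points, and let $K$ have the three eigenfunctions
\[
 \phi_1=\sqrt2\,(1,-1,0,0),\qquad \phi_2=(1,1,1,1),\qquad
 \phi_3=\sqrt2\,(0,0,1,-1),
\]
with $\lambda_3=\lambda_2$. Take $E=k=2$, $\varepsilon=1/2$ and a large $M$
satisfying \eqref{condA}. Since $\phi_1\phi_3=0$, we have $w=a_3z\,[0,1]^T$ with
$z=M^{-1}\sum_m\phi_3(x_m)$. Let $\lambda_2\to0$ with $\lambda_1$ and
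$\sigma_\nu^2>0$ fixed. Then
\[
 d_2Q\,[0,1]^T\to[-V_{12}/(V_{11}+d_1),\,1]^T,\qquad d_2R\,[0,1]^T\to[0,1]^T .
\]
As $\bm x$ takes finitely many values, the ratio of the left side of
\eqref{false} to its right side tends to
\[
 1+\frac{\Ex[z^2V_{12}^2(V_{11}+d_1)^{-2}\mid\Ev]}{\Ex[z^2\mid\Ev]} .
\]
This exceeds $1$, because $\Ev$ contains nearly balanced samples with
$zV_{12}\ne0$. Hence \eqref{false} fails for small $\lambda_2$.
\end{example}

Our proof uses instead the valid inequality $QR^{-1}Q\preceq R$. It controls all
of $|Qw|^2$ except a remainder whose weights are at most $sr_E/\lambda_E$. The
discarded eigenvalues are at most $\lambda_E$, so the correlations of $f_b$ in
this remainder can be charged to the room left in the two sums of $\Bnd_A$.

\section{Conclusions}\label{s:concl}

Both bounds of \cite{PSV} hold as stated. The one for $\widehat f_B$ is a fact
about scalar sample means. The one for $\widehat f_A$ needs a lower bound on the
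Gram matrix and some second moments. The scalar computation \eqref{riskB} also
gives $\Ex[\Err_B]\le\tau+(E/M)(\sigma_\nu^2+k(S+\tau))$ for all $E$ and $M$.
Thus $\widehat f_B$ is consistent whenever $E\to\infty$ and $E/M\to0$, a weaker
requirement than that of \cite[Theorem~7]{PSV}.

\appendix

\subsection{Preliminary results}

Either of \eqref{condA} and \eqref{condB} forces $\delta>0$. Their common left
side is at most $\delta^2$, because $\log\varepsilon\le-\delta$. The two lemmas
below are needed only for $\widehat f_A$. The first uses the Golden--Thompson
inequality: $\tr\exp(X+X')\le\tr(\exp X\exp X')$ for real symmetric $X,X'$
(see \cite{FT}).

\begin{lemma}\label{event}
Under \eqref{condA}, the event in \eqref{objects} has probability at least
$\beta$.
\end{lemma}

\begin{IEEEproof}
The independent matrices $X_m=G_m^TG_m/(kE)$ have spectrum in $[0,1]$, mean
$I/(kE)$ and sum $V/\eta$. By convexity, $\varepsilon^{X_m}\preceq I-\delta X_m$.
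Removing one summand at a time by Golden--Thompson gives
\[
 \Ex\tr\varepsilon^{V/\eta}\le E\Big(1-\frac{\delta}{kE}\Big)^M
 \le E\exp(-\delta/\eta).
\]
Outside $\Ev$ the trace is at least $\varepsilon^{\varepsilon/\eta}$. By Markov's
inequality,
$\mathbb P[\Ev^c]\le E\exp(-(\delta+\varepsilon\log\varepsilon)/\eta)\le\alpha$.
\end{IEEEproof}

The second lemma is arithmetic, and serves only to match the constants of
$\Bnd_A$.

\begin{lemma}\label{arith}
Let $g,l>0$ satisfy $gl\le1/\log(2/\alpha)$, and put
\begin{equation}\label{theta}
 \theta=\min\{2l,\ 1+g,\ (1+g)^2/l\},\qquad c=1+l-\tfrac34\alpha .
\end{equation}
Then $\theta c\,(1+\beta g)\le4+3\alpha g$.
\end{lemma}

\begin{IEEEproof}
The product $\theta c$ decreases in $l$ for $l\ge1+g$, so we may assume
$l\le1+g$. Put $z=\beta g$ and $P=c(1+z)$. Since
$\log\frac2\alpha\ge\log\frac{16}3+1-\frac83\alpha\ge\frac83\beta$, we have
$zl\le\frac38$.

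If $z\ge\frac12$, then $l\le\frac34$ and $\theta P\le2(l+\frac38)(1+l)<4$.
Otherwise we use $\theta\le1+g=1+z+\alpha g$, so it suffices to show $P\le3$ and
$(1+z)P\le4$.

If $0.28\le z\le\frac12$, then $P\le(1+z)(1+\frac3{8z})$. This function and its
product with $1+z$ are convex, and are below $3$ and $4$ respectively at both
endpoints.

If $z\le0.28$, note that $l(l-1)\le gl\le1/\log2$ gives $l<1.81$. Hence
$l-1=\beta(l-1)+\alpha(l-1)\le z+0.81\alpha$ and $c\le2.34$. So
$P\le1.28\cdot2.34<3$ and $(1+z)P<4$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main} for $\widehat f_B$}

Given $f$, the variables $\phi_e(x_m)y_m$ are i.i.d., with mean $a_e$ and second
moment at most $k\|f\|^2+\sigma_\nu^2$. The $e$-th coefficient of $\widehat f_B$
is $h_e$ times their average. As $\Ex\|f\|^2=S+\tau$, its mean square error is
at most $(1-h_e)^2\lambda_e+h_e^2(s+t+kS/M)$. Since
$(1-h_e)^2\lambda_e+h_e^2s=sh_e$,
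\begin{equation}\label{riskB}
 \Ex[\Err_B]\le\tau+s\sum h_e+\Big(t+\frac{kS}M\Big)\sum h_e^2 .
\end{equation}
Now $r_e-h_e=\delta r_eh_e\ge\delta h_e^2$. So \eqref{riskB} is at most $\Bnd_B$
provided that
\[
 \frac{kS}M\sum h_e^2\le\kappa S+\frac{s\delta}\beta\sum h_e^2 .
\]
By \eqref{condB} and $\log(1/\alpha)\ge\beta$, we have $\eta\le\delta^2/\beta$.
\begin{itemize}
\item If $d_1\le\delta$, then $r_1\ge1$ and
 $\frac kM\sum h_e^2\le\eta\le\kappa$.
\item If $d_1>\delta$, then $S\le E\lambda_1\le Es/\delta$ and
 $kS/M\le\eta s/\delta\le s\delta/\beta$.
\end{itemize}
In each case one term on the right suffices.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{main} for $\widehat f_A$}

Take $\Ev,R,w$ from \eqref{objects} and write $\av X=\beta\,\Ex[X\mid\Ev]$. By
Lemma~\ref{event},
\begin{equation}\label{drop}
 \av X\le\Ex X\qquad\text{whenever }X\ge0\text{ on the whole sample space}.
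\end{equation}
With $\bm a=[a_1,\dots,a_E]^T$, the error in the coefficients of $\widehat f_A$
is $Q(-D\bm a+G^T\bm\nu/M+w)$. Given $\bm x$, the three terms in parentheses are
centered and independent, and the first two have total covariance
$sD+sV=sQ^{-1}$. Hence, with $u=Qw$,
\[
 \Err_A=\tau+s\tr Q+\Ex[|u|^2\mid\bm x],
\]
and we must show $\av{|u|^2}\le t\sum r_e^2+s\sum(r_e-\av{Q_{ee}})$.

Let $\omega_e=1-r_E/r_e=r_E(d_E-d_e)$ and $\Omega=\diag(\omega_e)$. Then
\begin{equation}\label{omega}
 0\le\lambda_E\omega_e\le sr_E,\qquad
 |u|^2=r_E\,u^TR^{-1}u+u^T\Omega u .
\end{equation}
Given $f_b$, each $w_e$ is an average of $M$ centered i.i.d.\ variables of
variance at most $k\|f_b\|^2$, so $\Ex w_e^2\le t$. On $\Ev$ we have
$QR^{-1}Q\preceq Q\preceq R$. By \eqref{drop},
\[
 r_E\av{u^TR^{-1}u}\le r_E\,\Ex[w^TRw]\le t\sum(1-\omega_e)r_e^2 .
\]
It remains to prove
\begin{equation}\label{goal}
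 \av{u^T\Omega u}\le t\sum\omega_er_e^2+s\sum(r_e-\av{Q_{ee}}).
\end{equation}
For $E=1$ this is clear, since $\Omega=0$. Let $E\ge2$ and set
\[
 \bar r=\frac1E\sum r_e,\qquad g=\frac1{\delta\bar r},\qquad
 l=\frac{\eta\bar r}{\delta}.
\]
By \eqref{condA}, $gl=\eta/\delta^2\le1/\log(2/\alpha)$. Also $1/\delta\le1+g$,
because $\bar r\le1/\varepsilon$. Let $\theta$ and $c$ be as in \eqref{theta}.

Let $K_b$ be the covariance of $f_b$, let $\Gamma=G/\sqrt M$, and let $Y$ be the
$M\times M$ matrix with zero diagonal and $Y_{mn}=K_b(x_m,x_n)/M$ for $m\ne n$.
Since $K_b(x,x)\le k\tau$, we have
$\Ex[ww^T\mid\bm x]\preceq tV+\Gamma^TY\Gamma$. Therefore
\begin{equation}\label{split}
 \av{u^T\Omega u}\le t\sum\omega_e\av{(QVQ)_{ee}}+\av U,\qquad
 U=\tr(\Omega Q\Gamma^TY\Gamma Q).
\end{equation}

\subsection*{Bounding $\av{(QVQ)_{ee}}$}

We have $QVQ=Q-QDQ$ and, by Cauchy--Schwarz, $Q_{ee}\ge1/(V_{ee}+d_e)$. So on
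$\Ev$
\[
 (QVQ)_{ee}\le Q_{ee}(1-d_eQ_{ee})\le r_e\frac{V_{ee}}{V_{ee}+d_e}.
\]
The last expression is concave and increasing in $V_{ee}$, and
$\Ex[V_{ee}\mid\Ev]\le1/\beta$. By Jensen's inequality and
$1/\beta\ge\varepsilon+\delta/\beta$,
\begin{equation}\label{white}
 \av{(QVQ)_{ee}}\le\frac{r_e}{1/\beta+d_e}
 \le r_e^2-\frac{\delta r_e^3}{\beta+\delta r_e}.
\end{equation}

\subsection*{Bounding $\av{Q_{ee}}$}

Let $F=r_e/(1+l+\delta r_e)$, and let $\xi$ be the $e$-th column of $I-F(V+D)$.
Expanding $\xi^TQ\xi$ gives $Q_{ee}=F+F\xi_e+\xi^TQ\xi$. Hence on $\Ev$
\[
 Q_{ee}\le\tfrac34F+\big[\tfrac14F+F\xi_e+\xi^TR\xi\big].
\]
As $F\le r_e$, the bracket is everywhere at least $F(\xi_e+\frac12)^2\ge0$, so
\eqref{drop} applies to it. The entry $\xi_e$ has mean
$\bar\xi=1-F(\delta+1/r_e)$, the other entries have mean zero, and every entry
has variance at most $F^2k/M$. Thus
\begin{align}
 \av{Q_{ee}}&\le\tfrac34\beta F+\tfrac14F+F\bar\xi+r_e\bar\xi^2+\delta lF^2
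 \notag\\
 &=r_e-(2\delta r_e+\tfrac34\alpha)F+\delta(1+l+\delta r_e)F^2
 =\frac{c\,r_e}{1+l+\delta r_e}.\label{diag}
\end{align}
The last expression is concave in $r_e$, so its sum over $e$ is at most
$cE\bar r/(1+l+\delta\bar r)$. Together with \eqref{split} and \eqref{white},
this reduces \eqref{goal} to
\begin{equation}\label{last}
 \av U\le tT_1+sT_2,\qquad
 T_1=\sum\omega_e\frac{\delta r_e^3}{\beta+\delta r_e},\qquad
 T_2=E\bar r\,\frac{\delta\bar r+\frac34\alpha}{1+l+\delta\bar r}.
\end{equation}

\subsection*{Bounding $\av U$}

Put $\Pi=\Gamma Q\Gamma^T$. Cauchy--Schwarz, applied to $Q^{1/2}\Omega Q^{1/2}$
and $Q^{1/2}\Gamma^TY\Gamma Q^{1/2}$, gives
\begin{equation}\label{cs}
 \av U^2\le\av{\tr(\Omega Q\Omega Q)}\,\av{\tr(\Pi Y\Pi Y)}.
\end{equation}

For the first factor, on $\Ev$ we have
$\tr(\Omega Q\Omega Q)\le\tr(\Omega R\Omega Q)=\sum\omega_e^2r_eQ_{ee}$. The
function $\chi(r)=(\beta+\delta r)/(1+l+\delta r)$ increases while $\chi(r)/r$
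decreases, so $r_E\chi(r_e)/r_e\le\chi(r_E)\le\chi(\bar r)$. By \eqref{omega} and
\eqref{diag},
\begin{equation}\label{first}
 \lambda_E\av{\tr(\Omega Q\Omega Q)}
 \le sc\sum\omega_e\frac{r_Er_e^2}{1+l+\delta r_e}
 \le\frac{sc\,\chi(\bar r)}{\delta}\,T_1 .
\end{equation}

For the second factor, let $N=\Gamma R\Gamma^T$. Its entries are at most
$\eta\bar r=\delta l$ in absolute value. On $\Ev$ we have $\Pi\preceq I$ and
$\Pi\preceq N$. So $\tr(\Pi Y\Pi Y)$ is bounded there by each of the everywhere
nonnegative quantities
\[
 \tr Y^2,\qquad
 \tr(NY^2)=\sum_{i,j,m}N_{ij}Y_{jm}Y_{mi},\qquad
 \tr(NYNY)=\sum_{i,j,m,n}N_{ij}Y_{jm}N_{mn}Y_{ni}.
\]
The first has mean at most $\sum_{e>E}\lambda_e^2\le\lambda_E\tau$. Recall that
$Y$ has zero diagonal, and that $\int\phi_e(x)K_b(x,x')\,d\mu(x)=0$ for $e\le E$.
In the second, integrating over $x_j$ therefore removes the terms with $j\ne i$.
In the third, integrating over $x_j$ or $x_m$ removes the terms with
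$\{j,m\}\ne\{n,i\}$. Their means are thus at most $\delta l\,\Ex\tr Y^2$ and
$2\delta^2l^2\,\Ex\tr Y^2$. By \eqref{drop}, $1/\delta\le1+g$ and $\tau=tE/\eta$,
\begin{equation}\label{second}
 \av{\tr(\Pi Y\Pi Y)}\le\min\{1,\delta l,2\delta^2l^2\}\,\lambda_E\tau
 \le\theta\,\delta^2l\,\lambda_E\tau=\theta\,\lambda_E\,t\,\delta E\bar r .
\end{equation}

Inserting \eqref{first} and \eqref{second} in \eqref{cs} and using
Lemma~\ref{arith},
\[
 \av U^2\le\theta c\;tT_1\;sE\bar r\chi(\bar r)
 =\frac{\theta c\,(1+\beta g)}{1+\frac34\alpha g}\;tT_1\;sT_2
 \le4\,tT_1\,sT_2\le(tT_1+sT_2)^2 .
\]
This proves \eqref{last}, and with it the theorem.\hfill$\blacksquare$

\begin{thebibliography}{10}
\bibitem{PSV} G.~Pillonetto, L.~Schenato and D.~Varagnolo, ``Distributed
multi-agent Gaussian regression via finite-dimensional approximations,''
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~41, no.~9, pp.~2098--2111,
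2019. Our references are to the text of arXiv:1708.00194.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random
matrices,'' \emph{Found. Comput. Math.}, vol.~12, no.~4, pp.~389--434, 2012.
\bibitem{CDL} A.~Cohen, M.~A. Davenport and D.~Leviatan, ``On the stability and
accuracy of least squares approximations,'' \emph{Found. Comput. Math.},
vol.~13, pp.~819--834, 2013. arXiv:1111.4422.
\bibitem{MR} J.~Mourtada and L.~Rosasco, ``An elementary analysis of ridge
regression with random design,'' arXiv:2203.08564, 2022.
\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric
Estimation}. Springer, 2009.
\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for identification via
quantum channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~48, no.~3,
pp.~569--579, 2002.
\bibitem{RW} P.~D. Robinson and A.~J. Wathen, ``Variational bounds on the entries
of the inverse of a matrix,'' \emph{IMA J. Numer. Anal.}, vol.~12, pp.~463--486,
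1992.
\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari, ``Generalization error of
random features and kernel methods: hypercontractivity and kernel matrix
concentration,'' arXiv:2101.10588, 2021.
\bibitem{Hoeffding} W.~Hoeffding, ``A class of statistics with asymptotically
normal distribution,'' \emph{Ann. Math. Statist.}, vol.~19, pp.~293--325, 1948.
\bibitem{FT} P.~J. Forrester and C.~J. Thompson, ``The Golden--Thompson
inequality: historical aspects and random matrix applications,''
\emph{J. Math. Phys.}, vol.~55, 023503, 2014. arXiv:1408.2008.
\end{thebibliography}
\end{document}
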